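\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}
\title{Secure and Private Linear Function Retrieval in Combinatorial Multi-access Coded Caching: Asymptotically Optimal Memory for Many Caches and Large Access Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the combinatorial multi-access network, a server with $N$ files serves $K=\binom Cr$ users, one for each set of $r$ out of $C$ caches. Chinnapadamala and Rajan (arXiv:2301.07317) gave a scheme for Secure and Private Linear Function Retrieval (SP-LFR) in this network, and bounded its gap to the optimum under uncoded placement at one memory point. We show that, for long files, every $C$ and every integer $n\ge r$, the rate $R=\binom{n-1}{r}$ is achievable securely and privately with cache size $(N+R)/n$. This determines the optimal cache size over all schemes asymptotically. If $1\le\min\{R,N\}\le K/(r+1)$, it equals $(1+O(\frac{\log r}{r}))N/k$ as $r\to\infty$, uniformly in the other parameters, where $k$ is the largest integer with $\binom kr\le\min\{R,N\}$. The scheme extends to an adversary that also reads any $z<C$ caches. For all $C,r,z$ and every fixed ratio of cache size to library size, the rate obtained is within a factor $r+1$ of optimal as $N\to\infty$. Finally, if the demands must be hidden from a party that knows the library and reads $y$ caches, $z\le y<C$, the smallest feasible cache size tends to $(K-\binom yr)/(C-y)$ as $N\to\infty$. The main tool is a version of Shamir's secret sharing whose shares are perturbed by non-commuting derivations.
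\end{abstract}

\section{INTRODUCTION}
Coded caching \cite{MaN} fills caches before the demands are known, so that one broadcast can later serve many users. When each user has its own cache, the model has been extended to security against an eavesdropper \cite{SeT}, secrecy of unrequested files \cite{RPKP}, demand privacy \cite{WaC,Kam,YaT2} and Linear Function Retrieval (LFR) \cite{WSJTC}. Yan and Tuninetti \cite{YaT} obtained security, privacy and LFR together. Recent work treats secrecy together with demand privacy for dedicated caches \cite{FLK}, and secrecy for cyclic multi-access networks \cite{FLLK}.

In the combinatorial topology \cite{MKR}, there is one user for each set of $r$ out of $C$ caches. A key placed in a cache is now seen by $\binom{C-1}{r-1}$ users. Chinnapadamala and Rajan \cite{ChR} introduced Secure LFR (S-LFR) and SP-LFR for this topology. Their work leaves open how much memory these tasks need when the placement is unrestricted, and whether the large key memory of their private scheme is necessary. We address both questions, and also allow users to collude.

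\subsection{Known Schemes for the Combinatorial Topology}
The scheme of \cite{MKR} has rate $\binom{C}{t+r}/\binom Ct$ at cache size $M=Nt/C$. It is optimal under uncoded placement \cite{BrE}. At $M=N/n$, its rate tends to $(n-1)^r$ as $C\to\infty$. Namboodiri and Rajan \cite{NaR} use coded placement to reach the rate $\binom{C}{t+r}/\binom Ct$ at the cache size given by
\begin{equation}\label{eq:NR}
1-\frac{rM}{N}=\binom{C-r}{t}\Big/\binom Ct .
\end{equation}
They prove a gap of $21$ to the optimal rate for $r=2$ and $N\ge K$. Neither scheme is secure or private.

The SP-LFR scheme of \cite{ChR} adds a key memory of $\binom{C-1}{r-1}\binom{C-r}{t}/\binom Ct$ to the scheme of \cite{MKR}. For $r\ge2$ and fixed $t/C<1$, this is unbounded in $C$. At $M=rK/C$ and $N\ge2Kr$, the rate is within a factor $2$ of the optimum under uncoded placement. The same paper shows that security with distinct demands requires $M\ge K/C$. A later paper \cite{ChR2} hides unrequested files from each user. It proves optimality for $r\ge C-1$ and $N\ge 2K$, and a gap of $5$ above a memory threshold when $K\le5(r+1)$.

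\subsection{Techniques Taken from Earlier Work}
We start from Shamir's secret sharing \cite{Sha}. Padding files with randomness before caching them is due to \cite{RPKP}. Using a small pool of keys against coalitions of bounded size is the idea of key predistribution \cite{BDH}. Yao and Jafar \cite{YaJ} showed by interference alignment that generic linear demands can be broadcast at a cost that does not grow with the number of users. Lemma \ref{lem:step} is in the same spirit, but it is exact and can be applied repeatedly to its own output with the same caches. Our privacy step combines virtual users \cite{WaC,Kam} with the masked demand vectors of \cite{YaT2,ChR}. The converse bounds adapt the cut-set argument \cite{MaN,SeT,ChR2} and the chain argument of \cite{YMA}. Section \ref{sec:min} uses a rank argument from multi-user secret sharing \cite{WLK}.

\subsection{Our Contribution}
\begin{itemize}
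\item We give an SP-LFR scheme for long files whose rate and memory do not depend on $C$ (Theorem \ref{thm:ach}). In the setting of \cite{ChR}, it has rate $R=\binom{n-1}{r}\le (n-1)^r/r!$ at $M=(N+R)/n$. It can also be made secure against a party that reads any $z$ caches.
\item In the setting of \cite{ChR}, we determine the optimal memory within a factor $1+O(\frac{\log r}r)$ whenever $\min\{R,N\}\le K/(r+1)$ (Theorem \ref{thm:mem}). The library need not be large. The theorem also covers $1\le z\le r$, with an error term that depends on $z$.
\item For all $C,r,z$ and fixed $M/N>0$, we determine the optimal rate within a factor $r+1$ as $N\to\infty$ (Theorem \ref{thm:rate}). This also applies to the network without security or privacy.
\item We find the minimum feasible memory exactly as $N\to\infty$, when privacy must hold against a party that knows the library (Theorem \ref{thm:min}). The value $rK/C$ in \cite{ChR} is necessary against arbitrary coalitions. Against single users the answer is $(K-1)/(C-r)$.
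\end{itemize}
The scheme assigns a message to every set of at most $r$ caches, and broadcasts only the message of the empty set. A set of $j$ caches needs $n-j$ symbols to pass one symbol to each of its supersets of size $j+1$, however many there are. Each such superset collects its message from its $j+1$ subsets. The cost per delivered symbol is therefore $\prod_{j<r}\frac{n-j}{j+1}=\binom nr$.

\subsection{Paper Organisation}
Section \ref{sec:set} gives the model and Section \ref{sec:tool} the secret sharing tool. Section \ref{sec:ex} has an example and two converse bounds. Sections \ref{sec:S}--\ref{sec:min} describe the schemes. Section \ref{sec:main} states the main results and Section \ref{sec:con} concludes.

\textit{Notations:} We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. The field with $q$ elements is $\F_q$, the family of $j$-subsets of $[C]$ is $\Omega_j$, and $U(b)$ is coordinate $b$ of a vector $U$. We set $\binom nj=0$ for $n<j$, and $0^0=1$.

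\section{Problem Setting}\label{sec:set}
Let $1\le r<C$ and $K=\binom Cr$. The library $W=(W_1,\dots,W_N)$ consists of independent uniform files in $\F_2^F$. The server has private randomness $P$, independent of the library and the demands.

\textit{Placement Phase:} Cache $c\in[C]$ stores $Z_c=\psi_c(P,W)$, of at most $MF$ bits.

\textit{Delivery Phase:} User $g\in\Omega_r$ reads the caches in $g$. It chooses $\bd_g\in\F_2^N$ and requests $B_g=\sum_i d_{g,i}W_i$. Given $\bd=(\bd_g)_{g\in\Omega_r}$, the server sends $X=\phi(P,\bd,W)$, of at most $RF$ bits. The maps $\psi_c$ and $\phi$ are arbitrary.

For $A\subseteq[C]$, write $Z_A=(Z_c)_{c\in A}$, $\bd_A=(\bd_g)_{g\subseteq A}$ and $B_A=(B_g)_{g\subseteq A}$. A party that reads the caches in $A$ can act as any user $g\subseteq A$, so we do not try to hide $\bd_A$ or $B_A$ from it. Fix integers $0\le z\le y\le C-1$. We require the following, where distributions are taken over $P$.
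\begin{itemize}
\item \textit{Correctness:} $B_g$ is a function of $(X,Z_g,\bd_g)$ for every user $g$.
\item \textit{$z$-Security:} For $|A|\le z$ and each fixed $\bd$, the distribution of $(X,Z_A)$ depends on the value of $W$ only through $B_A$.
\item \textit{$y$-Privacy:} For $|A|\le y$ and each fixed value of $W$, the distribution of $(X,Z_A)$ depends on $\bd$ only through $\bd_A$.
\end{itemize}
A pair $(M,R)$ is \emph{achievable} if, for every $\epsilon>0$, such schemes exist with parameters $(M+\epsilon,R+\epsilon)$ and arbitrarily large $F$. Let $M^*(R)$ be the least achievable memory at rate $R$, and $R^*(M)$ the least achievable rate at memory $M$. Put $M_{\min}=\inf_R M^*(R)$. The achievable region is convex, since schemes can be run with independent randomness on disjoint parts of the files.

For independent demands, the case $z=0$, $y=r$ implies the conditions of \cite{ChR}; see also Remark \ref{rem:weak}. The case $z=y=r$ adds the secrecy requirement of \cite{ChR2}. Larger values of $z$ and $y$ model colluding users.

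\section{Secret Sharing with Derivations}\label{sec:tool}
Fix $n\ge r$ and let $q=2^C$. Choose distinct elements $\alpha_E\in\F_q$ for $E\subseteq[C]$, and write $\alpha_c=\alpha_{\{c\}}$.

A \emph{letter} is a pair $\nu=(c,b)\in[C]\times[n]$. Take one commuting indeterminate $x_w$ for each word $w$ of $1$ to $r$ letters, and put $x_\emptyset=1$. A \emph{symbol} is an element of the finite commutative ring
\[
\Sy=\F_q[x_w:1\le|w|\le r]\,\big/\,(x_w^2:1\le |w|\le r).
\]
For each letter $\nu$, define
\[
\partial_\nu=\sum_{0\le |w|<r}x_w\,\frac{\partial}{\partial x_{\nu w}} .
\]
In characteristic $2$ we have $\partial_\nu(x_w^2f)=x_w^2\,\partial_\nu f$. Hence $\partial_\nu$ is a well-defined $\F_q$-linear map on $\Sy$, and it satisfies $\partial_\nu(fh)=(\partial_\nu f)h+f\partial_\nu h$. It sends $x_{\nu w}$ to $x_w$ and kills every indeterminate whose word starts with another letter. Thus the $x_w$ behave like Chen's iterated integrals \cite{Che}.

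The \emph{share} of a vector $U\in\Sy^n$ for cache $c$ is the symbol
\begin{equation}\label{eq:share}
\Lambda_c(U)=\sum_{b=1}^n\Big(\alpha_c^{\,b-1}U(b)+\partial_{(c,b)}U(b)\Big).
\end{equation}
Without the derivations, this is Shamir's share. The map $\Lambda_c$ is $\F_q$-linear, and the product rule gives
\begin{equation}\label{eq:leib}
\Lambda_c(fU)=f\Lambda_c(U)+\sum_{b=1}^n(\partial_{(c,b)}f)\,U(b),\qquad f\in\Sy .
\end{equation}
The first lemma says that the shares keep the usual interpolation property.

\begin{lem}\label{lem:mds}
Let $E\in\Omega_j$ with $j\le n$. Then $U\mapsto\big((\Lambda_c(U))_{c\in E},\,U(j+1),\dots,U(n)\big)$ is a bijection of $\Sy^n$.
\end{lem}
\textit{Proof:} The map is $\F_q$-linear, so it suffices to show that its kernel is zero. Grade $\Sy$ by giving $x_w$ the weight $|w|$. Every $\partial_\nu$ lowers the weight by one. Suppose $U\ne0$ is in the kernel, and let $U'\neq0$ be its homogeneous part of highest weight. Then $U'(b)=0$ for $b>j$. The part of $\Lambda_c(U)=0$ of this weight reads $\sum_{b\le j}\alpha_c^{\,b-1}U'(b)=0$, for each $c\in E$. This Vandermonde system forces $U'=0$, a contradiction. \hfill$\blacksquare$

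Let $\mathcal L_e$ be the $\F_q$-span of the $x_w$ with $0\le|w|\le e$. A \emph{form of order $e$} in vectors $(U_i)_{i\in I}$ is an expression $\sum_{i,b}a_{i,b}U_i(b)$ with fixed coefficients $a_{i,b}\in\mathcal L_e$.

\begin{lem}\label{lem:step}
Let $e<r$, and let $\varphi_1,\dots,\varphi_C$ be any forms of order $e$ in $(U_i)_{i\in I}$. There are $f_i\in\mathcal L_{e+1}$, depending only on the coefficients of these forms, such that
\[
\Lambda_c\Big(\sum_i f_iU_i\Big)=\varphi_c+\sum_i f_i\Lambda_c(U_i)\qquad\text{for all }c\in[C].
\]
\end{lem}
\textit{Proof:} Write the coefficient of $U_i(b)$ in $\varphi_c$ as $\sum_{|w|\le e}a_{c,i,b,w}x_w$ with $a_{c,i,b,w}\in\F_q$. Put
\[
f_i=\sum_{c,b,w}a_{c,i,b,w}\,x_{(c,b)w}.
\]
Then $\partial_{(c,b)}f_i$ is the coefficient of $U_i(b)$ in $\varphi_c$. Now apply (\ref{eq:leib}) and sum over $i$. \hfill$\blacksquare$

So if every cache stores its shares of the $U_i$, a single vector of $n$ symbols delivers a different form to every cache. The coordinates of this vector are again forms, and the lemma can be applied to them in turn. It matters that the derivations do not commute. Otherwise the equations $\partial_\nu f=a_\nu$ could be solved only when $\partial_{\nu'}a_\nu=\partial_\nu a_{\nu'}$ for all $\nu,\nu'$.

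\section{Motivating Example and Conditions on Cache Memory}\label{sec:ex}
\begin{exmp}
Let $r=2$, $n=3$ and $z=0$, with any number of caches and public demands. Each file consists of two vectors in $\Sy^3$. The server draws two uniform keys $V_2,V_3\in\Sy^3$. Each cache stores its share of all $2N+2$ vectors, so $M=(N+1)/3$.

Call the two vectors requested by user $\{a,c\}$ $U_{ac}$ and $U_{ca}$. The user can compute two shares of each. By Lemma \ref{lem:mds}, it needs only $U_{ac}(3)$ and $U_{ca}(3)$. Define
\[
Y_a=\sum_{c\ne a}x_{(c,3)}U_{ac},\qquad
Y^{(b)}=V_b+\sum_a\sum_{c\ne a}x_{(a,b)(c,3)}U_{ac}\quad(b=2,3).
\]
The server sends $Y^{(2)}$ and $Y^{(3)}$. These are six uniform symbols independent of the library, so $R=1$ and the delivery is secure.

By (\ref{eq:leib}), $\Lambda_a(Y^{(b)})$ equals $Y_a(b)$ plus a term computable from $Z_a$. The share $\Lambda_a(Y_a)$ is also computable from $Z_a$. By Lemma \ref{lem:mds}, every user that reads cache $a$ learns $Y_a$. Next, $\Lambda_c(Y_a)$ equals $U_{ac}(3)$ plus a term computable from $Z_c$. So user $\{a,c\}$ gets $U_{ac}(3)$ by using cache $a$ and then cache $c$. It gets $U_{ca}(3)$ by using them in the other order.
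\end{exmp}

We next give two necessary conditions. Neither uses privacy.

\begin{prop}\label{prop:cut}
Let $z\le r$ and $\max\{r,z+1\}\le k\le C$. Every achievable pair satisfies
\[
(k-z)M\ \ge\ N\left(1-\frac{\min\{R,N\}}{\binom kr}\right).
\]
\end{prop}
\textit{Proof:} Put $\lambda=\lfloor N/\binom kr\rfloor$. At most one user is contained in $[z]$, and $(\lambda+1)\binom kr-1\ge N$. We can therefore choose demands $\bd^{(0)},\dots,\bd^{(\lambda)}$ such that every file is requested at least once by a user contained in $[k]$, and the user contained in $[z]$, if any, has the zero demand in $\bd^{(0)}$. Let $X^{(0)},\dots,X^{(\lambda)}$ be the transmissions. Security and then correctness give
\[
NF=H(W\mid X^{(0)},Z_{[z]})\le H(Z_{[k]\setminus[z]},X^{(1)},\dots,X^{(\lambda)})\le (k-z)MF+\lambda RF .
\]
This proves the claim if $R\le N$ or $\lambda=0$. In the remaining case, the right side of the claim is at most zero. \hfill$\blacksquare$

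\begin{prop}\label{prop:chain}
Let $r\le k\le C$ and $N\ge\binom kr$. For any $z$, every achievable pair satisfies
\[
R\ \ge\ \sum_{j=r}^k\binom{j-1}{r-1}\left(1-\frac{(j-z)^+M}{N-\binom{j-1}{r}}\right).
\]
\end{prop}
\textit{Proof:} Security for the all-zero demand gives $I(W;Z_{[z]})=0$. Hence $I(W;Z_{[j]})\le(j-z)^+MF$.

List the users contained in $[k]$ in order of their largest element. For a permutation $\sigma$ of $[N]$, let the $i$th of them request $W_{\sigma(i)}$. Let $G_j$ consist of the $\binom{j-1}{r-1}$ files requested by the users with largest element $j$. Since $G_j$ is a function of $(X,Z_{[j]})$,
\[
H(X\mid Z_{[j-1]},G_{<j})\ge H(X\mid Z_{[j]},G_{<j})=H(G_j\mid Z_{[j]},G_{<j})+H(X\mid Z_{[j]},G_{\le j}).
\]
Summing over $j$ gives
\begin{equation}\label{eq:chain}
RF\ge\sum_{j=r}^k\left(\binom{j-1}{r-1}F-I(G_j;Z_{[j]}\mid G_{<j})\right).
\end{equation}
Fix $j$. Let $e_i$ be the average over $\sigma$ of $F-H(W_{\sigma(i)}\mid Z_{[j]},W_{\sigma(1)},\dots,W_{\sigma(i-1)})$. Conditioning reduces entropy, so $0\le e_1\le\dots\le e_N$. Also $\sum_ie_i=I(W;Z_{[j]})$. The average of $I(G_j;Z_{[j]}\mid G_{<j})$ is the sum of the first $\binom{j-1}{r-1}$ among the last $N-\binom{j-1}r$ of these numbers. It is therefore at most
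\[
\frac{\binom{j-1}{r-1}}{N-\binom{j-1}r}\,(j-z)^+MF .
\]
Averaging (\ref{eq:chain}) over $\sigma$ completes the proof. \hfill$\blacksquare$

\begin{rem}\label{rem:weak}
The security condition in \cite{ChR} is $I(W;X)=0$ with random demands. For uniform demands, it gives $I(W;X\mid\bd)\le H(\bd)=KN$. The leakage for each fixed demand is then bounded independently of $F$. So both propositions hold with $z=0$ under the conditions of \cite{ChR} as $F\to\infty$, and so do Theorems \ref{thm:mem} and \ref{thm:rate}.
\end{rem}

\section{S-LFR SCHEME}\label{sec:S}
In this section the demands are public, and we obtain correctness and $z$-security. Let $n\ge\max\{r,z+1\}$ and $u=\max\{r,z\}$. Define
\[
m_r=r!\,(n-u),\qquad \ell_j=\frac{m_{j+1}}{j+1},\qquad m_j=(n-j)\ell_j\qquad(j=r-1,\dots,0).
\]
By downward induction, $m_j$ is a multiple of $j!$, so these numbers are integers. Also $m_j\binom nj=m_{j+1}\binom n{j+1}$. Hence
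\begin{equation}\label{eq:sizes}
m_0=r!\,(n-u)\binom nr,\qquad \ell_j=\frac{m_0}{(n-j)\binom nj}.
\end{equation}

\textit{Placement Phase:} Identify symbols with bit strings by an $\F_2$-linear bijection. Each file consists of $r!$ stripes of $n-z$ symbols. The server forms the following vectors in $\Sy^n$, with all random choices independent.
\begin{itemize}
\item For $i\in[N]$ and $t\in[r!]$, the \emph{data vector} $U_{i,t}$ consists of $z$ uniform symbols followed by stripe $t$ of $W_i$. We say that it has \emph{level} $r$.
\item For $0\le j<r$, $l\in[\ell_j]$ and $1\le t\le\binom zj$, the \emph{key vector} $V_{j,l,t}$ is uniform. It has level $j$.
\end{itemize}
Cache $c$ stores $\Lambda_c(U)$ for every data vector and key vector $U$.

\textit{Delivery Phase:} For $j=r,r-1,\dots,0$, we define a message $X_E$ for each $E\in\Omega_j$. It is a list of $m_j$ forms of order $r-j$ in the vectors of level at least $j$. Its coefficients depend only on $\bd$.

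For a user $g$, the message $X_g$ lists the last $n-u$ coordinates of the vectors
\begin{equation}\label{eq:want}
\sum_{i=1}^N d_{g,i}U_{i,t},\qquad t\in[r!].
\end{equation}

Now let $j<r$, and suppose that the messages of the $(j+1)$-sets are defined. Cut each of them into $j+1$ blocks of $\ell_j$ forms, and label the blocks by the elements of the set. For $E\in\Omega_j$, $l\in[\ell_j]$ and $c\in[C]$, put
\[
\varphi_{E,l,c}=\begin{cases}\text{form $l$ of block $c$ of $X_{E\cup\{c\}}$},&c\notin E,\\ 0,&c\in E.\end{cases}
\]
Apply Lemma \ref{lem:step} to $(\varphi_{E,l,c})_{c\in[C]}$. It gives a coefficient $f_{E,l,U}\in\mathcal L_{r-j}$ for each vector $U$ of level greater than $j$. Define
\[
V_{E,l}=\sum_{t=1}^{\binom zj}\alpha_E^{\,t-1}V_{j,l,t},\qquad Y_{E,l}=V_{E,l}+\sum_U f_{E,l,U}\,U .
\]
Then, for every cache $c$,
\begin{equation}\label{eq:key}
\Lambda_c(Y_{E,l})=\varphi_{E,l,c}+\underbrace{\sum_U f_{E,l,U}\Lambda_c(U)+\sum_t\alpha_E^{\,t-1}\Lambda_c(V_{j,l,t})}_{\text{computable from $Z_c$ and $\bd$}} .
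\end{equation}
The message $X_E$ lists the last $n-j$ coordinates of $Y_{E,l}$ for all $l\in[\ell_j]$. These are $m_j$ forms of the required kind. The server transmits only $X=X_\emptyset$.

\textit{Rate and Cache Memory:} A file has $r!(n-z)$ symbols and $X$ has $m_0$ symbols. By (\ref{eq:sizes}), the rate is
\begin{equation}\label{eq:Rn}
R_n=\frac{n-u}{n-z}\binom nr .
\end{equation}
Put $\tau_j=\binom zj/\binom nj$. Then $\tau_j-\tau_{j+1}=\tau_j\frac{n-z}{n-j}$, so the number of key vectors is
\[
\sum_{j=0}^{r-1}\binom zj\ell_j=m_0\sum_{j=0}^{r-1}\frac{\tau_j}{n-j}=\frac{m_0(1-\tau_r)}{n-z}.
\]
There are $N\,r!$ data vectors, and each share is one symbol. The cache size is therefore
\begin{equation}\label{eq:Mn}
M_n=\frac{1}{n-z}\left(N+R_n\Big(1-\binom zr\Big/\binom nr\Big)\right).
\end{equation}

\textit{Correctness:} We show by induction on $j$ that user $g$ can compute $X_E$ for all $E\subseteq g$ with $|E|=j$. For $j=0$ this is the transmission. Suppose that it holds for some $j<r$, and let $E$ be such a set.

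For $c\in E$ we have $\varphi_{E,l,c}=0$, so (\ref{eq:key}) gives the user $\Lambda_c(Y_{E,l})$. It has the last $n-j$ coordinates of $Y_{E,l}$ from $X_E$. By Lemma \ref{lem:mds}, it knows $Y_{E,l}$. For $c\in g\setminus E$, it now evaluates $\Lambda_c(Y_{E,l})$ and obtains $\varphi_{E,l,c}$ from (\ref{eq:key}). Thus it learns block $c$ of $X_{E\cup\{c\}}$. Every block of the message of every $(j+1)$-subset of $g$ arises in this way, which completes the induction.

So the user knows $X_g$. If $z\ge r$, then $X_g=B_g$. If $z<r$, then $X_g$ gives the last $n-r$ coordinates of each vector in (\ref{eq:want}). By linearity the caches in $g$ give $r$ shares of that vector, and Lemma \ref{lem:mds} recovers it.

\textit{Security:} Fix $\bd$, the value of $W$, and a set $A$ with $|A|\le z$. Let $\mathcal V_j$ consist of
\begin{itemize}
\item the shares $\Lambda_c(U)$, for $c\in A$ and all data and key vectors $U$ of level at least $j$;
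\item the values of the messages $X_E$, for $E\subseteq A$ with $|E|=j$.
\end{itemize}
Then $\mathcal V_0=(Z_A,X)$. We show by downward induction that the distribution of $\mathcal V_j$ depends on $W$ only through $B_A$.

Let $j=r$. The first $|A|$ coordinates of a data vector are uniform and independent of its other coordinates. By Lemma \ref{lem:mds}, the shares of the data vectors held by $A$ are independent and uniform. If $A$ contains a user $g$, then $z\ge r$ and $X_g=B_g$. This proves the claim for $j=r$.

Let $j<r$, and condition on all vectors of level greater than $j$. This fixes $\mathcal V_{j+1}$. The shares held by $A$ of the key vectors of level $j$ are still independent and uniform. Condition on these shares too. The vectors $V_{j,l,t}$ are now independent, and each is uniform on a coset of the $\F_q$-subspace
\[
\mathcal N=\{U\in\Sy^n:\Lambda_c(U)=0\text{ for all }c\in A\}.
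\]
There are at most $\binom zj$ sets $E\subseteq A$ of size $j$. So the Vandermonde matrix $(\alpha_E^{\,t-1})$, with rows indexed by these sets and $1\le t\le\binom zj$, has full row rank. It follows that the vectors $V_{E,l}$, for these $E$ and all $l$, are independent and uniform on cosets of $\mathcal N$. The same holds for the $Y_{E,l}$, which differ from them by fixed vectors.

The coset of $Y_{E,l}$ is specified by the values (\ref{eq:key}) for $c\in A$. Since $E\cup\{c\}\subseteq A$, these values are determined by $\mathcal V_{j+1}$ and the shares of level $j$ held by $A$. Hence the conditional distribution of $\mathcal V_j$ given the vectors of higher level is a function of $\mathcal V_{j+1}$ alone. This completes the induction and proves $z$-security.

\section{SP-LFR SCHEME}\label{sec:SP}
We now add $y$-privacy, for every $y$, at a cost that does not grow with $F$. A \emph{label} for cache $c$ is a map $\pi$ from the users containing $c$ to $\F_2^N$. Consider the combinatorial network with access degree $r$ that has one \emph{virtual cache} $(c,\pi)$ for each cache $c$ and each of its labels. We run the scheme of Section \ref{sec:S} on this larger network. Its rate and memory are still (\ref{eq:Rn}) and (\ref{eq:Mn}), as these do not depend on the number of caches.

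\textit{Placement Phase:} The server draws independent uniform labels $\pi_1,\dots,\pi_C$. Cache $c$ stores $\pi_c$ and the content of the virtual cache $(c,\pi_c)$.

\textit{Delivery Phase:} The server computes
\[
\bq_g=\bd_g+\sum_{c\in g}\pi_c(g),\qquad g\in\Omega_r .
\]
A virtual user of the form $\{(c,\pi'_c):c\in g\}$, with $g\in\Omega_r$, is given the demand $\bq_g+\sum_{c\in g}\pi'_c(g)$. All other virtual users are given the zero demand. The server sends $\bq=(\bq_g)_g$ and the S-LFR transmission for these virtual demands.

\textit{Rate and Cache Memory:} Repeat the S-LFR scheme on many blocks of the files, with independent randomness but the same labels. The lengths of $\pi_c$ and $\bq$ become negligible, so the parameters tend to $(M_n,R_n)$.

\textit{Correctness:} Every user can compute all virtual demands from $\bq$. User $g$ holds the caches of the virtual user $\{(c,\pi_c):c\in g\}$, whose demand is $\bd_g$.

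\textit{Privacy:} Fix the value of $W$ and any $A\subseteq[C]$. If $g\not\subseteq A$, then $\bq_g$ contains a term $\pi_c(g)$ with $c\notin A$. This term is uniform and occurs in no other $\bq_{g'}$. Hence the distribution of $(\bq,(\pi_c)_{c\in A})$ depends on $\bd$ only through $\bd_A$. The rest of $(X,Z_A)$ is a function of this pair, of $W$, and of the independent randomness of the S-LFR scheme.

\textit{Security:} Fix $\bd$ and a set $A$ with $|A|\le z$. Condition on all labels, which are independent of $W$. The virtual demands are then fixed, and $A$ holds $|A|$ virtual caches. The virtual users contained in these caches correspond to the users $g\subseteq A$ and have the demands $\bd_g$. So $z$-security follows from Section \ref{sec:S}.

\section{MINIMUM-MEMORY SP-LFR SCHEME}\label{sec:min}
Here the caches hold only keys. For $0\le a<C$, put
\[
\mu_a=\frac{K-\binom ar}{C-a}=\frac1{C-a}\sum_{j=a}^{C-1}\binom j{r-1}.
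\]
The second expression shows that $\mu_a$ is nondecreasing in $a$. Let $|A|=a$, and suppose that every user $g\not\subseteq A$ divides $r!$ items equally among the caches in $g\setminus A$. By symmetry, each cache outside $A$ receives $r!\mu_a$ items. In particular, $r!\mu_a$ is an integer.

\textit{Placement Phase:} A file consists of $r!$ elements of a large field of characteristic $2$. Cache $c$ stores a vector $Z_c$ of $r!\mu_y$ uniform field elements, independent of everything else. Thus $M=\mu_y$.

\textit{Delivery Phase and Correctness:} For each user $g$, the server sends $B_g+H_gZ_g$, where $H_g$ is a fixed public matrix with $r!$ rows. The user subtracts $H_gZ_g$. Thus $R=K$.

\textit{Security and Privacy:} First treat the entries of all $H_g$ as distinct indeterminates. For $|A|=a\le y$, consider the coefficient matrix of $Z_{[C]\setminus A}$ in $(H_gZ_g)_{g\not\subseteq A}$. The division above assigns $r!\mu_a\le r!\mu_y$ of its rows to each cache outside $A$. So the rows can be matched to distinct columns in which they have an indeterminate entry. The corresponding maximal minor is a nonzero polynomial. Over a large enough field, we can choose the $H_g$ so that these finitely many minors are all nonzero.

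Given $Z_A$, the pads $(H_gZ_g)_{g\not\subseteq A}$ are then jointly uniform. So the distribution of $(X,Z_A)$ depends on $(W,\bd)$ only through $B_A$. This gives $y$-privacy, and $z$-security for all $z\le y$.

\section{MAIN RESULTS}\label{sec:main}
Throughout, $1\le r<C$, $N\ge1$ and $0\le z\le y\le C-1$.

\begin{thm}\label{thm:ach}
For every integer $n\ge\max\{r,z+1\}$, the following pair is achievable:
\[
(M_n,R_n)=
\begin{cases}
\left(\dfrac{N+R_n}{n-z},\ \dfrac{n-r}{n-z}\dbinom nr\right),& z<r,\\[3mm]
\left(\dfrac{N+\binom nr-\binom zr}{n-z},\ \dbinom nr\right),& z\ge r.
\end{cases}
\]
In particular, for $z=0$ we have $R_n=\binom{n-1}r$ and $M_n=(N+R_n)/n$.
\end{thm}
\textit{Proof:} These are the parameters (\ref{eq:Rn}) and (\ref{eq:Mn}), which the scheme of Section \ref{sec:SP} achieves. \hfill$\blacksquare$

\begin{thm}\label{thm:mem}
Let $z\le r$ and $R\ge0$. Put $T=\max\{1,\min\{R,N\}\}$, and let $k_0$ be the largest integer with $\binom{k_0}r\le T$. Assume that $T\le K/(r+1)$ and $k_0>z$; the latter is automatic for $z<r$. Put
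\[
v=\min\{r,k_0-z\},\qquad \delta=\frac{\log_2(v+1)}{v}.
\]
Then
\[
\frac{1}{1+11\delta}\cdot\frac N{k_0-z}\ \le\ M^*(R)\ \le\ \min\{2,\,1+11\delta\}\cdot\frac N{k_0-z}.
\]
For $z=0$ we have $v=r$. Hence $M^*(R)=\big(1+O(\frac{\log r}{r})\big)N/k_0$ as $r\to\infty$, uniformly over all $C,N,R,y$ with $T\le K/(r+1)$.
\end{thm}
\textit{Proof:} See the Appendix.

\begin{thm}\label{thm:rate}
Fix $C,r,z,y$ and $p>0$, and let
\[
L(p)=\sum_{j=r}^C\binom{j-1}{r-1}\big(1-(j-z)^+p\big)^+ .
\]
Then
\[
L(p)\le\liminf_{N\to\infty}R^*(pN)\le\limsup_{N\to\infty}R^*(pN)\le(r+1)L(p).
\]
\end{thm}
\textit{Proof:} See the Appendix.

\begin{rem}
For $z=0$, the proof of Proposition \ref{prop:chain} needs only single-file demands and no security. So Theorem \ref{thm:rate} also holds for the original problem of \cite{MKR} with arbitrary placement. At $M=N/n$ with $r\le n\le C$, the optimal rate for $N\to\infty$ lies between $\frac1{r+1}\binom{n-1}r$ and $\binom{n-1}r$, with or without security, privacy and LFR.
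\end{rem}

\begin{rem}
Let $z\ge r$. Then $L(p)\ge\binom zr$. Theorem \ref{thm:ach} with $n=z+\lfloor1/p\rfloor+1$ gives $R^*(pN)\le\binom nr$ for large $N$. For fixed $r$ and $p$, the ratio of these bounds tends to $1$ as $z\to\infty$. So, for large libraries, the rate is also asymptotically optimal against large coalitions.
\end{rem}

\begin{exmp}
Let $r=10$, $z=0$ and $M=N/20$. Let $N\to\infty$ and then $C\to\infty$. The scheme of \cite{MKR} has rate $19^{10}\approx6.1\times10^{12}$. By (\ref{eq:NR}), the scheme of \cite{NaR} has $t/C\to1-2^{-1/10}$ and rate about $2.8\times10^{11}$. Theorem \ref{thm:ach} gives $\binom{19}{10}=92378$, with security and privacy. By Theorem \ref{thm:rate}, no scheme goes below $8398$.
\end{exmp}

\begin{thm}\label{thm:min}
Let $K_y=K-\binom yr$ and $N\ge K_y$. Then
\[
\frac{K_y}{C-y+(y-z)/\lfloor N/K_y\rfloor}\ \le\ M_{\min}\ \le\ \frac{K_y}{C-y}.
\]
So $M_{\min}=K_y/(C-y)$ when $z=y$, and $M_{\min}\to K_y/(C-y)$ as $N\to\infty$ for every $z\le y$.
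\end{thm}
\textit{Proof:} The upper bound is the scheme of Section \ref{sec:min}. For the lower bound, put $\lambda=\lfloor N/K_y\rfloor$ and take disjoint groups $G_1,\dots,G_\lambda$ of $K_y$ files. In demand $i$, the users contained in $[y]$ have the zero demand, and the other users request the distinct files of $G_i$. Let $X^{(i)}$ be the transmission.

By privacy, the joint distribution of $(W,X^{(i)},Z_{[y]})$ is the same for all $i$. By security, $I(W;X^{(1)},Z_{[z]})=0$. As the groups are independent,
\[
\sum_{i=1}^\lambda I(G_i;X^{(i)},Z_{[y]})=\sum_{i=1}^\lambda I(G_i;X^{(1)},Z_{[y]})\le I(W;X^{(1)},Z_{[y]})\le(y-z)MF .
\]
Choose $i$ with the smallest term on the left. By correctness,
\[
K_yF=I(G_i;X^{(i)},Z_{[C]})\le\frac{(y-z)MF}{\lambda}+(C-y)MF,
\]
which is the lower bound. \hfill$\blacksquare$

\begin{rem}
The value $K_y/(C-y)$ equals $K/C$ at $y=0$ and $rK/C$ at $y=C-1$. These are the smallest memories of the improved S-LFR and SP-LFR schemes of \cite{ChR}. At $y=r$ it equals $(K-1)/(C-r)$. This last value was shown to be necessary for secrecy, when $N\ge K$, in \cite[Proposition 1]{ChR2}, so that bound is tight. For $y>z$, our lower bound uses the fact that privacy holds for each value of the library, which is stronger than the privacy condition of \cite{ChR}.
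\end{rem}

\section{CONCLUSION}\label{sec:con}
Shares perturbed by derivations give an SP-LFR scheme whose rate and memory do not depend on the number of caches. In the setting of \cite{ChR}, its memory is asymptotically optimal as $r$ grows, provided $\min\{R,N\}\le K/(r+1)$. For large libraries, we also found the optimal rate within a factor $r+1$ and the exact minimum memory, for every size of coalition. The factor $r+1$ remains open for fixed $r$. The file size needed is very large, since the dimension of $\Sy$ is exponential in the number of words over the virtual caches. We do not know whether similar rates are possible with short files.

\appendix
\begin{center}\textbf{Proof of Theorem \ref{thm:mem}}\end{center}
Put $s=k_0-z$ and $\Delta=\lceil3s\delta\rceil$. We have $1\le v\le s$ and $1/v\le\delta\le1$. Hence $s\delta\ge1$ and $\Delta\le4s\delta$.

Let $r\le k'\le k_0+1$. For $i\le v$, we have $k'-r+i\le s+1+v\le3s$, because $z\le r$. Since $1+\delta\ge2^\delta$, it follows that
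\begin{equation}\label{eq:grow}
\frac{\binom{k'+\Delta}r}{\binom{k'}r}=\prod_{i=1}^r\Big(1+\frac\Delta{k'-r+i}\Big)\ge(1+\delta)^v\ge v+1 .
\end{equation}

1) \textit{Lower bound.} Let $k=\min\{C,k_0+1+\Delta\}$. Then $\binom kr\ge(v+1)T$. If $k=C$, this follows from $K\ge(r+1)T$. Otherwise it follows from (\ref{eq:grow}) with $k'=k_0+1$. Also $k-z\le s+1+\Delta\le s(1+5\delta)$. Proposition \ref{prop:cut} gives
\[
M^*(R)\ge\frac{N}{s(1+5\delta)}\cdot\frac v{v+1}\ge\frac N{s(1+5\delta)(1+\delta)}\ge\frac N{s(1+11\delta)} .
\]

2) \textit{Upper bound.} First, $R_n\le R$ whenever $\max\{r,z+1\}\le n\le k_0$. If $R\ge1$, this holds because $R_n\le\binom nr\le T\le R$. If $R<1$, then $n=k_0=r>z$ and $R_n=0$.

Taking $n=k_0$ in Theorem \ref{thm:ach} and using $T\le N$ gives $M^*(R)\le2N/s$. This suffices when $\delta\ge1/11$.

Let $\delta<1/11$, so that $\Delta<s$. Take $n=\max\{r,k_0-\Delta\}$. Then $n-z\ge s(1-4\delta)>0$. If $n=r$, then $R_n=0$. Otherwise (\ref{eq:grow}) with $k'=n$ gives $R_n\le T/(v+1)\le\delta N$. In both cases,
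\[
M^*(R)\le\frac{N+R_n}{n-z}\le\frac Ns\cdot\frac{1+\delta}{1-4\delta}\le\frac Ns(1+11\delta).
\]
This completes the proof. \hfill$\blacksquare$

\begin{center}\textbf{Proof of Theorem \ref{thm:rate}}\end{center}
1) \textit{Lower bound.} If $L(p)=0$, there is nothing to prove. Otherwise let $k$ be the last index with a positive term in $L(p)$. Apply Proposition \ref{prop:chain} with $M=pN$, and let $N\to\infty$.

2) \textit{Upper bound.} Put $n_0=\max\{r,z+1\}$, and $p_n=1/(n-z)$ for $n_0\le n\le C$. The function $L$ is affine between consecutive points of $0<p_C<\dots<p_{n_0}$ and constant after $p_{n_0}$. Let $\bar R$ be the continuous function with the same two properties and with $\bar R(0)=K$ and $\bar R(p_n)=R_n$.

By Theorem \ref{thm:ach}, Section \ref{sec:min} and memory sharing, there is a constant $D$, independent of $N$, such that $(p'N+D,\bar R(p'))$ is achievable for all $p'\ge0$. Letting $N\to\infty$ and then $p'\uparrow p$ gives $\limsup_N R^*(pN)\le\bar R(p)$.

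It remains to check that $\bar R\le(r+1)L$ at the corner points. At $0$, both functions equal $K$. For $p_n$, note that $(n-z)\big(1-(j-z)^+p_n\big)^+$ is the number of integers $k$ with $\max\{j,z\}\le k\le n-1$. Exchanging the order of summation gives
\[
L(p_n)=\frac1{n-z}\sum_{k=z}^{n-1}\binom kr .
\]
If $z\le r$, the sum equals $\binom n{r+1}=\frac{n-r}{r+1}\binom nr$, so $R_n=(r+1)L(p_n)$. If $z>r$, then $L(p_n)$ is the average of an increasing sequence over $z\le k<n$. It is at least the average over $r\le k<n$, which is $\binom nr/(r+1)=R_n/(r+1)$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{MaN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{SeT} A. Sengupta, R. Tandon and T. C. Clancy, ``Fundamental limits of caching with secure delivery,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 10, no. 2, 2015.
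\bibitem{RPKP} V. Ravindrakumar, P. Panda, N. Karamchandani and V. M. Prabhakaran, ``Private coded caching,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 13, no. 3, 2018.
\bibitem{WaC} K. Wan and G. Caire, ``On coded caching with private demands,'' arXiv:1908.10821.
\bibitem{Kam} S. Kamath, ``Demand private coded caching,'' arXiv:1909.03324.
\bibitem{YaT2} Q. Yan and D. Tuninetti, ``Fundamental limits of caching for demand privacy against colluding users,'' arXiv:2008.03642.
\bibitem{WSJTC} K. Wan, H. Sun, M. Ji, D. Tuninetti and G. Caire, ``On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{YaT} Q. Yan and D. Tuninetti, ``Key superposition simultaneously achieves security and privacy in cache-aided linear function retrieval,'' \emph{IEEE Trans. Inf. Forensics Security}, 2021.
\bibitem{FLK} H. Fang, N. Liu and W. Kang, ``Order-optimal coded caching with file and demand privacy,'' arXiv:2610.06998.
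\bibitem{FLLK} H. Fang, Q. Lu, N. Liu and W. Kang, ``Secure multi-access coded caching: A lifting approach,'' arXiv:2610.05136.
\bibitem{MKR} P. N. Muralidhar, D. Katyal and B. S. Rajan, ``Maddah-Ali-Niesen scheme for multi-access coded caching,'' in \emph{Proc. IEEE ITW}, 2021.
\bibitem{ChR} M. Chinnapadamala and B. S. Rajan, ``Security and privacy in cache-aided linear function retrieval for multi-access coded caching,'' arXiv:2301.07317.
\bibitem{BrE} F. Brunero and P. Elia, ``Fundamental limits of combinatorial multi-access caching,'' arXiv:2110.07426.
\bibitem{NaR} K. K. K. Namboodiri and B. S. Rajan, ``Combinatorial multi-access coded caching: Improved rate-memory trade-off with coded placement,'' arXiv:2212.12686.
\bibitem{ChR2} M. Chinnapadamala and B. S. Rajan, ``Secrecy and privacy in multi-access combinatorial topology,'' arXiv:2504.09952.
\bibitem{Sha} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol. 22, no. 11, 1979.
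\bibitem{BDH} C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro and M. Yung, ``Perfectly-secure key distribution for dynamic conferences,'' in \emph{Proc. CRYPTO}, 1992.
\bibitem{YaJ} Y. Yao and S. A. Jafar, ``On the generic capacity of $K$-user symmetric linear computation broadcast,'' arXiv:2209.07602.
\bibitem{YMA} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{WLK} J. Wu, N. Liu and W. Kang, ``The capacity region of distributed multi-user secret sharing under the perfect privacy condition,'' arXiv:2302.03920.
\bibitem{Che} K.-T. Chen, ``Iterated path integrals,'' \emph{Bull. Amer. Math. Soc.}, vol. 83, 1977.
\end{thebibliography}
\end{document}
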